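\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Sw}{\mathcal{S}_{ij}}

\begin{document}

\title{Worst-Case Transients in Electric Power Networks under Line Contingencies and Unknown Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy released by a line outage bounds the ensuing angle swings in terms of static data only. This bound is regarded as conservative, because it supposes that all the energy gathers at one place. We determine how much of the conservatism can be removed without knowing the inertias. We consider the linearized lossless swing equations with Kron-reduced passive buses, any fixed damping over inertia ratio, and outages that leave the network connected. The swing between two given machines is maximized over time and over all positive inertias. On every network, the energy bound is exact if the faulted line joins two machines. It is too large by at most a factor $\sqrt2$ if the line joins a machine to a passive bus, and by at most $O(\sqrt{\log g})$ for any other single or multiple outage, where $g$ is the number of machines. Both factors are optimal, the second already for one line between two passive buses. For networks without passive buses we obtain a closed-form, necessary and sufficient criterion for inertia-independent dynamic $N-1$ security. We then turn to the nonlinear dynamics of a lightly loaded ring of $N$ identical lines that loses its most loaded line, of relative load $\epsilon$. The ring survives for all inertias if $\epsilon^2N$ is small, while some inertia profile drives a line angle beyond $\pi$ if $\epsilon^2N$ is large. Hence no network-independent static margin rules out a pole slip.
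\end{abstract}

\section{Introduction}

A transmission grid is operated so that it can lose any one of its lines. The usual test of this $N-1$ rule is static: the power flows in the steady state that follows the outage must respect the line limits. The machines reach that state only after an electromechanical transient~\cite{Machowski}, during which flows overshoot. The overshoot can trip further lines in grids that pass the static test~\cite{Schafer}. Its size depends on how inertia is distributed, and not monotonically, since adding inertia can increase it~\cite{Brandner}. As rotating machines give way to converters with adjustable virtual inertia, that distribution is becoming both variable and uncertain.

One would therefore like to know what can be guaranteed from the network and its power flows alone. Quadratic performance measures give a partial answer for nodal disturbances~\cite{Tegling,Poolla}. Coletta and Jacquod extended them to line faults of infinitesimal duration~\cite{CJ}. For a line between two machines, their angle coherence measure is proportional to the squared load of the line times the resistance distance between its ends. Different expressions hold when one or both ends are passive buses. Such measures rank contingencies, but do not tell whether a limit will be violated. Later works calculated the initial rate of change of frequency after a line loss~\cite{Delabays} or screened faults numerically for given machine parameters~\cite{Almada}.

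Guarantees are provided by direct methods, which compare the energy released by the fault with the energy needed to reach a limit~\cite{Varaiya,Backhaus,Chertkov}. For a permanent outage the comparison does not involve inertia. It is however only a sufficient test, because a state allowed by the energy balance need not be visited. Reducing this conservatism is one of the two main open directions listed in~\cite{Backhaus}, and other Lyapunov functions have been constructed for known inertias~\cite{Vu}. We know of no converse to the energy test on general networks.

Here we prove such a converse. In the linearized lossless model, the energy test bounds the swing between machines $i$ and $j$ by $\sqrt{W\Omega_{ij}}$. The factor $\Omega_{ij}$ is a resistance distance, and $W$ is the coherence measure of~\cite{CJ} up to an explicit prefactor. Let $\kappa\le1$ be the fraction of this bound reached in the worst case over all positive inertias. For outages that leave the network connected, the three types of lines of~\cite{CJ} behave in three different ways:
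\begin{center}
\begin{tabular}{ll}
faulted line & infimum of $\kappa$ over networks with at most $g\ge4$ machines\\ \hline
machine to machine & $1$\\
machine to passive bus & $1/\sqrt2$\\
passive bus to passive bus & $\Theta(1/\sqrt{\log g})$
\end{tabular}
\end{center}
The last line also covers outages of any number of lines. The first line means that, however far $i$ and $j$ are from the fault, some inertia distribution delivers almost all the released energy to them. We further show that, on lightly loaded rings, the same quantity $W$ decides up to absolute constants whether the nonlinear dynamics can slip a pole.

Several ingredients have antecedents. Kronecker's theorem was used to find large transient stresses in uniform chains~\cite{Filimonov} and to obtain almost perfect quantum state transfer~\cite{Godsil}, also with tuned on-site potentials~\cite{Eisenberg}. Perfect transfer is known in chains whose masses and springs are both designed~\cite{Vaia}, and overshoots larger than twice the static change are known in structures that lose a cable~\cite{Ruiz}. Reading masses off a mode shape is classical~\cite{Gladwell}. In our problem the network, the fault and the observed machines are arbitrary and given, and only the inertias may be chosen.

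Section~\ref{sec:notation} collects notation and standard facts, and Section~\ref{sec:model} defines the model and the worst-case swing. Section~\ref{sec:tuning} constructs the inertia distributions that we need. The results for the linear and the nonlinear dynamics are proved in Sections~\ref{sec:linear} and~\ref{sec:nonlinear}. Section~\ref{sec:conclusion} concludes.

\section{Mathematical preliminaries and notation}\label{sec:notation}

We write $\bm e_l$ for the $l^{\rm th}$ unit vector, $\bm e_{(l,m)}=\bm e_l-\bm e_m$, and $\bm 1$ for the vector of ones. The Laplacian $\bm L$ of a connected weighted graph defines
\begin{equation}
\ip{\bm x}{\bm y}=\bm x^\top\bm L\bm y\,,\qquad \norm{\bm x}^2=\ip{\bm x}{\bm x}\,,
\end{equation}
which is a scalar product on vectors modulo constants. With $\bm L^\dagger$ the pseudoinverse, the vector $\bm v=\bm L^\dagger\bm e_{(i,j)}$ satisfies $\ip{\bm v}{\bm x}=x_i-x_j$, and $\Omega_{ij}=\norm{\bm v}^2$ is the resistance distance.

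For a nonempty set of nodes $S$, the harmonic extension $\bm\Pi_S\bm x$ is the vector of least norm that agrees with $\bm x$ on $S$. The map $\bm\Pi_S$ is an orthogonal projection. The vector $\bm L\bm\Pi_S\bm x$ vanishes outside $S$ and equals $\bm L_S\bm x_S$ on $S$, where $\bm L_S$ is the Kron reduction of $\bm L$ onto $S$. This is again a connected Laplacian, with unchanged resistance distances~\cite{Dorfler}. In particular, for $S=\{a,b\}$ with $a\ne b$,
\begin{equation}\label{eq:twopoint}
\ip{\bm\Pi_S\bm x}{\bm\Pi_S\bm y}=(x_a-x_b)(y_a-y_b)/\Omega_{ab}\,.
\end{equation}

We use the maximum principle in two forms. If $\bm x$ vanishes on $S$ and $(\bm L\bm x)_l\ge0$ outside $S$, then $\bm x\ge0$. Furthermore, $\bm L^\dagger\bm e_{(i,j)}$ is maximal at $i$ and minimal at $j$. We also use Kronecker's theorem~\cite{Hardy}: if $\omega_1,\ldots,\omega_n$ are linearly independent over $\mathbb Q$, the points $(\omega_1t,\ldots,\omega_nt)$, $t\ge0$, are dense modulo $2\pi$.

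\section{Power network model and worst-case swings}\label{sec:model}

We consider a connected lossless network in the DC approximation, with line susceptances $b_{\alpha\beta}>0$ and constant balanced injections. Nodes $1,\ldots,g$ are \emph{active} and carry machines with inertias $\bm M={\rm diag}(\{m_l\})$ and dampings $\bm D={\rm diag}(\{d_l\})$. All other nodes are \emph{passive} and obey the power balance instantaneously. Before the fault the angles are stationary at $\bm\theta^\star$, and the line $\alpha-\beta$ carries the power $P_{\alpha,\beta}=b_{\alpha\beta}(\theta^\star_\alpha-\theta^\star_\beta)$.

At $t=0$ a set of lines is removed, and the network remains connected. Let $\bm L^{\rm ph}$ be its new Laplacian and $\bm\theta'$ its new steady state. From now on $\bm L$ is the Kron reduction of $\bm L^{\rm ph}$ onto the active nodes, and $\Omega_{ij}$ refers to the post-fault network. Quantities of the intact network carry a superscript $\circ$. The deviation $\bm\varphi$ of the machine angles from $\bm\theta'$ obeys
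\begin{equation}\label{eq:swing}
\bm M\ddot{\bm\varphi}+\bm D\dot{\bm\varphi}+\bm L\bm\varphi=0\,,\qquad \bm\varphi(0)=\bm u\,,\quad\dot{\bm\varphi}(0)=0\,,
\end{equation}
where $\bm u$ is the restriction of $\bm\theta^\star-\bm\theta'$ to the active nodes.

Let $\bm H$ be the matrix of harmonic extension from the active nodes in $\bm L^{\rm ph}$. Its rows $\bm h_\alpha^\top$ are probability vectors, and $\bm h_\alpha=\bm e_\alpha$ when $\alpha$ is active. We have $\bm L^{\rm ph}(\bm\theta^\star-\bm\theta')=-\sum P_{\alpha,\beta}\bm e_{(\alpha,\beta)}$, the sum running over the faulted lines. Multiplication by $\bm H^\top$ gives
\begin{equation}\label{eq:p}
\bm p:=\bm L\bm u=-\sum P_{\alpha,\beta}\,(\bm h_\alpha-\bm h_\beta)\,.
\end{equation}

\begin{assumption}\label{ass}
The inertias are arbitrary positive numbers and $\bm D=\gamma\bm M$, where $\gamma\ge0$ is arbitrary but fixed.
\end{assumption}

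For two machines $i\neq j$ we set $\bm v=\bm L^\dagger\bm e_{(i,j)}$ and define the \emph{worst-case swing}
\begin{equation}
\Sw=\sup_{\bm M}\,\sup_{t\ge0}\,|\varphi_i(t)-\varphi_j(t)|\,.
\end{equation}
The quantity $\norm{\bm\varphi}^2+\dot{\bm\varphi}^\top\bm M\dot{\bm\varphi}$ never increases. The Cauchy--Schwarz inequality therefore gives the familiar energy bound
\begin{equation}\label{eq:energybound}
\Sw\le\sqrt{W\,\Omega_{ij}}\,,\qquad W:=\norm{\bm u}^2=\bm p^\top\bm L^\dagger\bm p\,.
\end{equation}
We assume $W>0$, since otherwise no machine moves, and write $\kappa=\Sw/\sqrt{W\Omega_{ij}}$.

\begin{remark}\label{rem:W}
Consider one faulted line of susceptance $b$. Let $\bm L^{cc}$ be the passive block of $\bm L^{\rm ph}$, $\bm e^c$ the passive part of $\bm e_{(\alpha,\beta)}$, and $\rho={\bm e^c}^\top(\bm L^{cc})^{-1}\bm e^c$, so that $\rho=0$ for a line between machines. Block inversion and the Sherman--Morrison formula give
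\begin{equation}
W=P_{\alpha,\beta}^2\,(\Omega_{\alpha\beta}-\rho)
=\frac{P_{\alpha,\beta}^2\,(\Omega^\circ_{\alpha\beta}-\rho^\circ)}{(1-b\,\Omega^\circ_{\alpha\beta})(1-b\rho^\circ)}\,.
\end{equation}
The angle coherence measure of~\cite{CJ} is proportional to the same numerator divided by $(1-b\rho^\circ)^2$.
\end{remark}

\section{Tuning the inertias}\label{sec:tuning}

We call a nonconstant vector $\bm w\in\mathbb R^g$ \emph{tunable} if
\begin{equation}
w_l\,(\bm L\bm w)_l\ge0\qquad\text{for all }l\,.
\end{equation}
Note that adding a constant to $\bm w$ can change this property. We write $\bm R_{\bm w}\bm x=\bm x-2\ip{\bm x}{\bm w}\bm w/\norm{\bm w}^2$ for the reflection along $\bm w$. This section shows that the dynamics can perform such reflections, and then constructs useful tunable vectors.

\begin{proposition}\label{prop:generic}
For almost every $\bm M$, the square roots $\omega_1,\ldots,\omega_{g-1}$ of the nonzero eigenvalues of $\bm M^{-1}\bm L$ are linearly independent over $\mathbb Q$.
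\end{proposition}
\begin{proof}
Fix integers $n_1,\ldots,n_{g-1}$, not all zero. Multiply the sums $\sum_k\pm n_k\omega_{\pi(k)}$ over all choices of signs and all permutations $\pi$. The product is a symmetric polynomial in the $\omega_k^2$, hence a polynomial in the $1/m_l$. There are countably many such polynomials, so it suffices to show that none vanishes identically.

Take $1/m_l=T^l$ with $T\to\infty$. All proper principal minors of $\bm L$ are positive. For $r\le g-1$, the $r^{\rm th}$ elementary symmetric function of the eigenvalues is therefore of order $T^gT^{g-1}\cdots T^{g-r+1}$. It is also of the order of the product of the $r$ largest eigenvalues. The $r^{\rm th}$ largest eigenvalue is thus of order $T^{g-r+1}$. For large $T$, each sum is dominated by a single term and does not vanish.
\end{proof}

\begin{proposition}[\bf Reflections by choice of inertia]\label{prop:reflection}
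Let $\bm w$ be tunable. Each of the vectors $\pm\bm u$ and $\pm\bm R_{\bm w}\bm u$ is approximated arbitrarily well in the norm $\norm{\cdot}$ by $\bm\varphi(t)$, for suitable $\bm M$ and $t$. Consequently
\begin{equation}\label{eq:basic}
\Sw\ \ge\ \max\big\{|\ip{\bm u}{\bm v}|,\,|\ip{\bm u}{\bm R_{\bm w}\bm v}|\big\}\ \ge\ \frac{|\ip{\bm u}{\bm w}\ip{\bm w}{\bm v}|}{\norm{\bm w}^2}\,.
\end{equation}
\end{proposition}
\begin{proof}
We first show that $\bm w$ lies in the closure of the open set $\mathcal U=\{\bm x: x_l(\bm L\bm x)_l>0\ \forall l\}$. The set $B=\{l:(\bm L\bm w)_l\ne0\}$ is not empty. For small $\mu>0$ and $|s|\le1/2$, define $\bm z$ by
\begin{equation}
z_l={\rm sign}(\bm L\bm w)_l+s\quad(l\in B)\,,\qquad (\bm L\bm z)_l=w_l+\mu z_l\quad(l\notin B)\,.
\end{equation}
At $\mu=0$ this is a nonsingular Dirichlet problem, and $\partial\bm z/\partial s=\bm 1$. We can therefore fix $\mu>0$ so small that $\mu|z_l|<|w_l|$ for all such $s$ whenever $w_l\ne0$, and that $\partial z_l/\partial s>0$ for all $l$. We then fix $s$ so that no $z_l$ vanishes. Let $\bm x=\bm w+\xi\bm z$ with small $\xi>0$. For $l\in B$, both $x_l$ and $(\bm L\bm x)_l$ have the sign of $(\bm L\bm w)_l$. For $l\notin B$, both have the sign of $w_l$ if $w_l\ne0$, and that of $z_l$ otherwise. Hence $\bm x\in\mathcal U$.

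For $\bm x\in\mathcal U$ the inertias $m_l=(\bm L\bm x)_l/x_l$ are positive, and $\bm M^{-1}\bm L\bm x=\bm x$. This eigenvalue is simple whenever the leading minor of order $g-1$ of $\bm L-\bm M$ is nonzero. That minor is a rational function of $\bm x$ which does not vanish at $\bm x=\bm 1$, so it is nonzero on a dense subset of $\mathcal U$. Simple eigenvectors depend continuously on $\bm M$. We thus find an $\bm M$ that satisfies Proposition~\ref{prop:generic} and has an eigenvector arbitrarily close to $\bm w$.

The normalized nonconstant eigenvectors $\bm w^{(k)}$ form an orthonormal basis for $\ip{\cdot}{\cdot}$. Without damping, and modulo constants,
\begin{equation}
\bm\varphi(t)=\sum_{k=1}^{g-1}\cos(\omega_kt)\,\ip{\bm u}{\bm w^{(k)}}\,\bm w^{(k)}\,.
\end{equation}
By Kronecker's theorem the cosines approach any prescribed signs, which proves the claim for $\gamma=0$. For $\gamma>0$, replace $\bm M$ by $r^2\bm M$ and $t$ by $rt$. This is equivalent to replacing $\gamma$ by $r\gamma$, and the undamped solution is recovered as $r\to0$.

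The first inequality in \eqref{eq:basic} follows because $\bm R_{\bm w}$ is self-adjoint. The second holds because the two scalar products differ by $2\ip{\bm u}{\bm w}\ip{\bm w}{\bm v}/\norm{\bm w}^2$.
\end{proof}

\begin{remark}
If an arbitrary $\bm D\ge0$ is held fixed instead of $\gamma$, the same rescaling replaces $\bm D$ by $\bm D/r$, and one lets $r\to\infty$. The bound \eqref{eq:energybound} and all lower bounds on $\Sw$ below hold in that setting too.
\end{remark}

\begin{proposition}\label{prop:dipole}
For any two machines $a\ne b$,
\begin{equation}\label{eq:dipole}
\Sw\ge|u_a-u_b|\sqrt{\Omega_{ij}/\Omega_{ab}}\,.
\end{equation}
\end{proposition}
\begin{proof}
Consider the unit vectors $\bm y=\bm L^\dagger\bm e_{(a,b)}/\sqrt{\Omega_{ab}}$ and $\hat{\bm v}=\bm v/\sqrt{\Omega_{ij}}$, and let $\bm x=\bm y+\hat{\bm v}$. If $\bm x$ is constant, \eqref{eq:dipole} reads $\Sw\ge|\ip{\bm u}{\bm v}|$, which holds at $t=0$.

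Otherwise, note that $\bm L\bm x$ can be positive only at $a,i$ and negative only at $b,j$. The differences $x_a-x_b$ and $x_i-x_j$ are positive multiples of $1+\ip{\bm y}{\hat{\bm v}}\ge0$. By the maximum principle,
\begin{equation}
x_a-x_j=(y_a-y_j)+(\hat v_a-\hat v_j)\ge0\,,\qquad x_i-x_b=(y_i-y_b)+(\hat v_i-\hat v_b)\ge0\,.
\end{equation}
There is thus a constant $c$ with $\max(x_b,x_j)\le c\le\min(x_a,x_i)$, and $\bm w=\bm x-c\bm 1$ is tunable. Since $\bm R_{\bm w}\hat{\bm v}=-\bm y$ modulo constants, \eqref{eq:basic} gives \eqref{eq:dipole}.
\end{proof}

\begin{proposition}\label{prop:level}
Let $S$ be a set of machines containing $i$ and $j$. With $\bm q=\bm L_S\bm u_S$ and $\Delta_l=(\bm L_S)_{ll}$,
\begin{equation}\label{eq:level}
\sum_{l\in S\setminus\{i,j\}}q_l^2/\Delta_l\ \le\ 16\,\Delta_i\,\Sw^2\,.
\end{equation}
\end{proposition}
\begin{proof}
Denote the sum by $\sigma^2$ and suppose $\sigma>0$. Choose signs $s_l=\pm1$ with $s_lq_l\ge0$. On the cone of nonzero $\bm w\in\mathbb R^S$ with $w_j=0$ and $s_lw_l\ge0$, maximize the scale invariant function
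\begin{equation}
\Phi(\bm w)=\frac{(\bm q^\top\bm w)\,(s_iw_i)}{\bm w^\top\bm L_S\bm w}\,.
\end{equation}
The trial vector with $w_i=s_i/\sqrt{\Delta_i}$ and $w_l=q_l/(\sigma\Delta_l)$ for $l\ne i,j$ has $\bm q^\top\bm w\ge\sigma$ and $\bm w^\top\bm L_S\bm w\le2\sum_l\Delta_lw_l^2=4$. The maximum is therefore at least $\sigma/(4\sqrt{\Delta_i})$.

At a maximizer, $w_l\,\partial\ln\Phi/\partial w_l=0$ for every $l$. This reads
\begin{equation}
\frac{2\,w_l(\bm L_S\bm w)_l}{\bm w^\top\bm L_S\bm w}=\frac{q_lw_l}{\bm q^\top\bm w}+(\bm e_i)_l\ \ge0\,.
\end{equation}
The harmonic extension of the maximizer is thus tunable. Its scalar products with $\bm u$ and $\bm v$ are $\bm q^\top\bm w$ and $w_i$, so that \eqref{eq:basic} gives $\Sw\ge\max\Phi$.
\end{proof}

\section{Worst-case swings under line contingencies: Linear dynamics}\label{sec:linear}

By \eqref{eq:p}, the type of the faulted line fixes the sign pattern of $\bm p$. A line between two machines gives one source and one sink. A line between a machine and a passive node gives, up to an overall sign, one source and possibly many sinks. A line between passive nodes can give many of both. Our main result shows that this pattern governs the accuracy of the energy bound.

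\begin{proposition}[\bf Converse of the energy bound]\label{prop:main}
Consider the model \eqref{eq:swing} under Assumption~\ref{ass}, on any network that the contingency leaves connected, and any two machines $i\neq j$.
\begin{enumerate}
\item[(a)] If a single line between two machines is lost, then $\kappa=1$, that is,
\begin{equation}\label{eq:exact}
\Sw=|P_{\alpha,\beta}|\sqrt{\Omega_{\alpha\beta}\,\Omega_{ij}}\,.
\end{equation}
\item[(b)] If a single line between a machine and a passive node is lost, then $\kappa\ge1/\sqrt2$.
\item[(c)] For any set of faulted lines of any type, $\kappa\ge1/(20\sqrt{1+\ln g})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Here $\bm u=-P_{\alpha,\beta}\bm L^\dagger\bm e_{(\alpha,\beta)}$ modulo constants. Proposition~\ref{prop:dipole} with $(a,b)=(\alpha,\beta)$ then matches \eqref{eq:energybound}.

(b) Let $\alpha$ be the machine. Changing the sign of $\bm u$ and adding a constant, we may assume that $u_\alpha=0$ and that $p_l\ge0$ for $l\ne\alpha$. Then $\bm u\ge0$. Exchanging $i$ and $j$ if necessary, we may also assume $0\le v_\alpha-v_j\le\Omega_{ij}/2$. Let $S=\{\alpha,j\}$ and split
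\begin{equation}
\bm u=\bm u'+\bm u''\,,\quad\bm v=\bm v'+\bm v''\,,\qquad \bm u'=\bm\Pi_S\bm u\,,\quad\bm v'=\bm\Pi_S\bm v\,.
\end{equation}
We claim that
\begin{equation}\label{eq:slow}
\ip{\bm u'}{\bm v'}=-\norm{\bm u'}\,\norm{\bm v'}\,,\qquad\norm{\bm v'}^2\le\norm{\bm v}^2/2\,.
\end{equation}
For $\alpha=j$ both projections are constant and there is nothing to prove. For $\alpha\ne j$, the first relation follows from \eqref{eq:twopoint}, because $u_\alpha-u_j\le0\le v_\alpha-v_j$. With $\bm y=\bm L^\dagger\bm e_{(\alpha,j)}$, symmetry and the maximum principle give $v_\alpha-v_j=y_i-y_j\le\Omega_{\alpha j}$. Hence $\norm{\bm v'}^2=(v_\alpha-v_j)^2/\Omega_{\alpha j}\le\Omega_{ij}/2$.

Write $\norm{\bm u'}=\norm{\bm u}\sin\psi$ and $\norm{\bm v'}=\norm{\bm v}\sin\chi$, with $\psi\in[0,\pi/2]$ and $\chi\in[0,\pi/4]$. If $\psi\ge\pi/4$, Proposition~\ref{prop:dipole} for the pair $(\alpha,j)$ gives $\kappa\ge\sin\psi\ge1/\sqrt2$.

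If $\psi<\pi/4$, consider $\bm w=\bm u''/\norm{\bm u''}+\bm v''/\norm{\bm v''}$. Both summands vanish on $S$, and their images under $\bm L$ are nonnegative outside $S$. Both are therefore nonnegative, and $\bm w$ is tunable. Since $\bm R_{\bm w}\bm v=\bm v'-\norm{\bm v''}\,\bm u''/\norm{\bm u''}$, equations \eqref{eq:basic} and \eqref{eq:slow} give $\kappa\ge\cos(\psi-\chi)\ge1/\sqrt2$.

(c) Write $\Omega=\Omega_{ij}$, shift $\bm v$ so that $v_j=0$ and $v_i=\Omega$, and set
\begin{equation}
X=\{l:v_l\le2\Omega/3\}\,,\qquad Y=\{l:v_l\ge\Omega/3\}\,,\qquad \bm x=\bm\Pi_{X\cup\{i\}}\bm u\,,\qquad\bm y=\bm\Pi_{Y\cup\{j\}}\bm u\,.
\end{equation}

We first bound $\norm{\bm x}$ by successive Kron reductions, in the spirit of multilevel Laplacian solvers~\cite{Kyng}. Let $\{i,j\}\subseteq S\subseteq X\cup\{i\}$. The vector with entries $z_l=\max(3v_l/\Omega-2,0)$ equals $1$ at $i$ and $0$ on the rest of $S$. It is a nondecreasing function of $\bm v$ with slope at most $3/\Omega$, so that
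\begin{equation}
\Delta_i\le\norm{\bm z}^2\le(3/\Omega)\ip{\bm z}{\bm v}=3/\Omega\,.
\end{equation}
Removing a node $l$ from $S$ lowers $\norm{\bm\Pi_S\bm u}^2$ by exactly $q_l^2/\Delta_l$, as one sees by minimizing over the $l^{\rm th}$ coordinate. If $S$ has $r$ nodes besides $i$ and $j$, then by \eqref{eq:level} one of them can be removed at a cost of at most $48\,\Sw^2/(r\Omega)$. We start from $S=X\cup\{i\}$ and continue until $S=\{i,j\}$, where $\norm{\bm\Pi_S\bm u}^2=(u_i-u_j)^2/\Omega\le\Sw^2/\Omega$. Summing the harmonic series, and repeating the argument with $i$ and $j$ exchanged, we obtain
\begin{equation}\label{eq:halves}
\norm{\bm x}^2,\ \norm{\bm y}^2\ \le\ [1+48(1+\ln g)]\,\Sw^2/\Omega\,.
\end{equation}

Now $W=\sum_{l<m}c_{lm}(u_l-u_m)^2$, where $c_{lm}$ are the edge weights of $\bm L$. Edges inside $X$ contribute at most $\norm{\bm x}^2$, and edges inside $Y$ at most $\norm{\bm y}^2$. Every other edge has ends $l,m$ with $v_l<\Omega/3$ and $v_m>2\Omega/3$, and we call it long.

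We treat long edges by an extremal length argument~\cite{Duffin}. The unit current from $i$ to $j$ is acyclic. It is therefore the average of a random path from $i$ to $j$, along which $\bm v$ strictly decreases and which uses each edge with probability $c_{lm}|v_l-v_m|$. A path contains at most one long edge. If it contains one, with lower end $l$, the Cauchy--Schwarz inequality along the path from $l$ to $j$ gives
\begin{equation}
(u_l-u_j)^2=(x_l-x_j)^2\le\frac{\Omega}{3}\sum_{(a,b)\in{\rm path}}\frac{(x_a-x_b)^2}{|v_a-v_b|}\,.
\end{equation}
The expectation of the last sum is at most $\norm{\bm x}^2$. The same holds for $(u_m-u_i)^2$ with $\bm y$ in place of $\bm x$. A long edge is used with probability at least $c_{lm}\Omega/3$. Splitting $u_m-u_l$ into $u_m-u_i$, $u_i-u_j$ and $u_j-u_l$, we find
\begin{equation}
\sum_{\rm long}c_{lm}(u_l-u_m)^2\le\frac{9}{\Omega}\Big[\frac\Omega3\norm{\bm y}^2+\Sw^2+\frac\Omega3\norm{\bm x}^2\Big]\,.
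\end{equation}
Together with \eqref{eq:halves}, this yields $W\Omega\le[17+384(1+\ln g)]\,\Sw^2\le400(1+\ln g)\,\Sw^2$.
\end{proof}

Equation \eqref{eq:exact} contains no factor that decays with the distance between the fault and the observed machines. It should be compared with the estimate that a flow overshoots by as much as its static change~\cite{Schafer}, which corresponds to a swing $|\ip{\bm u}{\bm v}|$. In case (a), the worst case agrees with that estimate only if $\bm u$ and $\bm v$ are parallel. In particular, a line whose static flow is unaffected by the outage is still exposed to the full swing \eqref{eq:exact}.

\begin{remark}
If $k$ lines between machines are lost, $g$ can be replaced by $2k+2$ in (c). Indeed, $\bm u$ and $\bm v$ are then harmonic outside a set $T$ of at most $2k+2$ nodes. Tunable vectors of $\bm L_T$ extend harmonically to tunable vectors of $\bm L$, so the proof applies to $\bm L_T$.
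\end{remark}

To show that (b) and (c) are optimal we need upper bounds valid for all inertias. We obtain them by observing a very stiff line, which responds only to a narrow band of frequencies.

\begin{proposition}\label{prop:probe}
Let $\bm L_0$ be a connected Laplacian with scalar product $\ip{\cdot}{\cdot}_0$, let $j$ be one of its nodes and $\bm u$ a vector. Define
\begin{equation}
\nu=\sup\big\{|\ip{\bm u}{\bm w}_0|:\ \bm w\text{ tunable for }\bm L_0,\ w_j=0,\ \norm{\bm w}_0=1\big\}\,.
\end{equation}
Form $\bm L$ by attaching a new machine $i$ to $j$ with susceptance $B$, and set $u_i=u_j$. Under Assumption~\ref{ass}, $\limsup_{B\to\infty}\Sw/\sqrt{\Omega_{ij}}\le\nu$.
\end{proposition}
\begin{proof}
All error terms below are uniform in $\bm M$ and $t$. The operator $\bm J=\bm M^{-1}\bm L$ is self-adjoint for $\ip{\cdot}{\cdot}$. Each mode is a damped oscillator released from rest, so $\bm\varphi(t)=F(\bm J)\bm u$ for a function with $|F|\le1$. We can take $\hat{\bm v}=\bm v/\norm{\bm v}=\bm e_i/\sqrt B$. With $\lambda=B/m_i+B/m_j$ one has $(\bm J-\lambda)\bm e_i=-(B/m_j)(\bm e_i+\bm e_j)$, hence $\norm{(\bm J/\lambda-1)\hat{\bm v}}=O(B^{-1/2})$.

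Let $\bm Q$ be the spectral projector of $\bm J/\lambda$ onto $[1-B^{-1/4},1+B^{-1/4}]$. Then $\norm{\hat{\bm v}-\bm Q\hat{\bm v}}=O(B^{-1/4})$, and
\begin{equation}
|\ip{\hat{\bm v}}{\bm\varphi(t)}|\le\norm{\bm Q\bm u}+O(B^{-1/4})\,.
\end{equation}
Take any sequence of pairs $(B,\bm M)$ with $B\to\infty$ and $\norm{\bm Q\bm u}>0$. Let $\bm x=\bm Q\bm u/\norm{\bm Q\bm u}$, shifted so that $x_j=0$, and let $\bm w=\bm J\bm x/\lambda$. Then $\bm x$ is bounded, $\norm{\bm w-\bm x}\le B^{-1/4}$ and $\bm L\bm x=\lambda\bm M\bm w$. The sum of rows $i$ and $j$ of this equation is
\begin{equation}
(\bm L_0\bm x)_j=\lambda m_iw_i+\lambda m_jw_j\,.
\end{equation}
Since $\lambda m_i,\lambda m_j\ge B$ and $w_i-w_j=O(B^{-1/2})$, we get $w_j\to0$. Along a subsequence, $\bm x$ and $\bm w$ thus have a common limit $\bm w^*$ on the nodes of $\bm L_0$, with $w^*_j=0$ and $\norm{\bm w^*}_0\le1$. The remaining rows give $w^*_l(\bm L_0\bm w^*)_l\ge0$. Therefore $\norm{\bm Q\bm u}=\ip{\bm u}{\bm x}_0\to\ip{\bm u}{\bm w^*}_0\le\nu$.
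\end{proof}

\begin{proposition}[\bf Optimality]\label{prop:optimal}
Under Assumption~\ref{ass}, there are networks with four machines in which the loss of a line between a machine and a passive node has $\kappa$ arbitrarily close to $1/\sqrt2$. For every $n\ge1$, there is a network with $g=2^n+2$ machines in which the loss of a single line between two passive nodes has $\kappa\le27/\sqrt n$.
\end{proposition}
\begin{proof}
We first note that any pair $(\bm L_0,\bm u)$ arises, up to scaling and an arbitrarily small perturbation, from a single line. Split $\bm L_0\bm u=\bm p^+-\bm p^-$ into its positive and negative parts. Attach two passive nodes $\alpha$ and $\beta$ to the machines $l$ with susceptances $\xi p_l^+$ and $\xi p_l^-$ respectively, and join them by a loaded line. After the loss of that line, the reduced Laplacian is $\bm L_0+O(\xi)$ and \eqref{eq:p} is proportional to $\bm L_0\bm u$. If $\bm p^+$ has a single nonzero entry, $\alpha$ can be taken to be that machine. By compactness, $\nu$ is upper semicontinuous in $(\bm L_0,\bm u)$. Taking $\xi$ small and then $B$ large in Proposition~\ref{prop:probe}, it suffices to bound $\nu/\norm{\bm u}_0$ in two examples.

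The first is the path $1-2-3$ with susceptances $b>1$ and $1$, with $j=3$ and $\bm u=(1+b^{-1/2},1,0)^\top$. Then $\norm{\bm u}_0^2=2$, and $\bm L_0\bm u=(\sqrt b,1-\sqrt b,-1)^\top$ has one positive entry. For $\bm w$ as in the definition of $\nu$, set $x=\sqrt b\,(w_1-w_2)$ and $y=w_2$, so that $x^2+y^2=1$. Tunability at node $2$ reads $\sqrt b\,xy\le y^2$. Hence $\ip{\bm u}{\bm w}_0^2=(x+y)^2\le1+2/\sqrt b$, and the first claim follows as $b\to\infty$.

The second is the path with nodes at the points $l/2^n$ of $[0,1]$, all susceptances equal to $2^n$, and $j$ at $0$. Identifying vectors with their linear interpolants, $\norm{\bm w}_0^2=\int_0^1w'^2$. Let $\bm u$ consist of the nodal values of
\begin{equation}
U(y)=\sum_{r=0}^{n-1}\frac{\sin(k_ry)}{k_r}\,,\qquad k_r=2^r\pi\,.
\end{equation}
The sampled terms are orthogonal. Their squared norms are $\frac12(\sin s/s)^2$ with $s=k_r/2^{n+1}\le\pi/4$. Therefore $\norm{\bm u}_0^2\ge4n/\pi^2$, and it remains to prove $\nu\le17$.

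We have $\ip{\bm u}{\bm w}_0=\int_0^1U'w'$. Let $I$ be a maximal open interval on which $w\ne0$. Tunability makes $|w|$ concave on $I$. Let $\ell$ be the chord of $U$ over $I$, and $d$ the distance to the nearer end of $I$. The $r^{\rm th}$ term of $U$ differs from its own chord by at most $\min(k_rd|I|/2,\,2d,\,2/k_r)$. Summing separately over $k_r\le1/|I|$, over $k_r\ge1/d$ and over the range between, we get
\begin{equation}
|U-\ell|\le7G\,,\qquad G=d\,[1+\ln(|I|/d)]\,,\qquad\int_IG'^2\le4|I|\,.
\end{equation}
The measure $w''$ has one sign on $I$, so two integrations by parts give
\begin{equation}
\Big|\int_I(U-\ell)'w'\Big|\le7\int_IG\,|w''|=7\int_IG'\,|w|'\le14\Big(|I|\int_Iw'^2\Big)^{1/2}.
\end{equation}
These bounds sum to at most $14$ over all $I$. The term $\int_I\ell'w'$ vanishes unless $I$ ends at $1$, because otherwise $w$ vanishes at both ends. On that last interval $U$ changes by at most $\sum_r\min(|I|,2/k_r)\le\sum_r\sqrt{2|I|/k_r}\le3\sqrt{|I|}$, and $w$ by at most $\sqrt{|I|}$. The term is thus at most $3$, and $\nu\le17$.
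\end{proof}

We next draw two consequences. The first is a security criterion, and the second concerns temporary faults.

\begin{proposition}[\bf Inertia-independent dynamic $N-1$ criterion]\label{prop:criterion}
Suppose that all nodes are active and that the loss of the line $\alpha-\beta$ leaves the network connected. Let $P'_{i,j}$ be the post-fault static flow on another line $i-j$, and $P^{\max}_{i,j}$ its limit. In the model \eqref{eq:swing} under Assumption~\ref{ass}, that line respects its limit at all times and for all inertias if and only if
\begin{equation}\label{eq:criterion}
|P'_{i,j}|+b_{ij}\sqrt{\Omega_{\alpha\beta}\,\Omega_{ij}}\;|P_{\alpha,\beta}|\le P^{\max}_{i,j}\,.
\end{equation}
\end{proposition}
\begin{proof}
The transient flow is $P'_{i,j}+b_{ij}(\varphi_i-\varphi_j)$. By Proposition~\ref{prop:reflection}, the value \eqref{eq:exact} is approached with either sign.
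\end{proof}

Both flows in \eqref{eq:criterion} are linear in the injections. The dispatches that are dynamically secure for all inertias are therefore described by explicit linear inequalities, just as the statically secure ones are.

\begin{proposition}[\bf Temporary faults]\label{prop:reclose}
Let a single line of susceptance $b$, whose loss leaves the network connected, be removed at $t=0$ and restored at $t=\tau$. Under Assumption~\ref{ass}, the supremum over $\bm M$, $\tau$ and $t\ge\tau$ of $|\theta_i-\theta_j-(\theta_i^\star-\theta_j^\star)|$ equals
\begin{equation}
\kappa^\circ\,\frac{2|P_{\alpha,\beta}|}{1-b\,\Omega^\circ_{\alpha\beta}}\sqrt{(\Omega^\circ_{\alpha\beta}-\rho^\circ)\,\Omega^\circ_{ij}}\,,
\end{equation}
where $\kappa^\circ\le1$ satisfies the same statements (a), (b) and (c) as $\kappa$.
\end{proposition}
\begin{proof}
By the Sherman--Morrison formula, restoring the line adds $(\bm h_\alpha-\bm h_\beta)(\bm h_\alpha-\bm h_\beta)^\top/(b^{-1}+\rho)$ to $\bm L$, as in~\cite{CJ}. Write this as $\bm L^\circ=\bm L+c\,\bm p\bm p^\top$. Then $\bm L^\circ\bm u=(1+cW)\bm p$, and Remark~\ref{rem:W} gives
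\begin{equation}
W^\circ:=\bm u^\top\bm L^\circ\bm u=W+cW^2=\frac{P_{\alpha,\beta}^2(\Omega^\circ_{\alpha\beta}-\rho^\circ)}{(1-b\,\Omega^\circ_{\alpha\beta})^2}\,.
\end{equation}
At time $\tau$ the machines deviate from $\bm\theta^\star$ by $\bm\varphi-\bm u$. Since $\norm{\bm\varphi}^2+\dot{\bm\varphi}^\top\bm M\dot{\bm\varphi}\le W$, twice their energy in the restored network is
\begin{equation}
\norm{\bm\varphi-\bm u}^2+c\ip{\bm u}{\bm\varphi-\bm u}^2+\dot{\bm\varphi}^\top\bm M\dot{\bm\varphi}\le4W+4cW^2=4W^\circ\,.
\end{equation}
This proves $\kappa^\circ\le1$.

Conversely, run the proof of Proposition~\ref{prop:reflection} for $\bm L^\circ$, with $\bm M$ satisfying Proposition~\ref{prop:generic} for both $\bm L$ and $\bm L^\circ$. Without damping, Kronecker's theorem provides a $\tau$ with $\bm\varphi(\tau)$ arbitrarily close to $-\bm u$ and $\dot{\bm\varphi}(\tau)$ arbitrarily close to $0$. Damping is removed by the same rescaling as before. Thus \eqref{eq:basic} holds for $\bm L^\circ$ and the initial vector $-2\bm u$. The proof of Proposition~\ref{prop:main} uses only \eqref{eq:basic} and the sign pattern of $\bm p$, which $\bm L^\circ\bm u$ shares.
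\end{proof}

\section{Worst-case swings under line contingencies: Nonlinear dynamics}\label{sec:nonlinear}

The constructions above rely on resonances, which the sinusoidal coupling could detune long before synchrony is endangered. We now show on rings that $W$ remains the relevant quantity at large angles. Consider $N\ge3$ machines on a ring of lines of unit susceptance,
\begin{equation}\label{eq:nonlinear}
m_l\ddot\theta_l+\gamma m_l\dot\theta_l=P_l-\sum_{m\sim l}\sin(\theta_l-\theta_m)\,,
\end{equation}
at an operating point with all line angles in $(-\pi/2,\pi/2)$. The most loaded line, which carries the power $\epsilon>0$, is lost permanently. We set $W=\epsilon^2(N-1)$, in agreement with Remark~\ref{rem:W}.

\begin{proposition}[\bf Threshold for pole slips on rings]\label{prop:ring}
There are absolute constants $\epsilon_0>0$ and $W_0$ such that the following holds for every $\gamma>0$.
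\begin{enumerate}
\item[(a)] If $W\le1/8$, then for all inertias the angles across the remaining lines stay in $(-\pi/2,\pi/2)$ and converge to a steady state.
\item[(b)] If $\epsilon\le\epsilon_0$ and $W\ge W_0$, there are positive inertias for which the angle across some remaining line exceeds $\pi$ in absolute value.
\end{enumerate}
\end{proposition}

For (b) we let inertia increase along the ring, so that the wave emitted by the fault slows down and is compressed, as a water wave is on a beach. This raises its amplitude from $\epsilon$ to a small constant. The strongly nonlinear stage is then handled by comparing momentum with the finite speed of propagation, an idea borrowed from Sideris' work on compressible fluids~\cite{Sideris}.

\begin{proof}
Label the remaining path $0,\ldots,N-1$, starting at the sending end of the lost line. In this proof $\varphi_l$ is the deviation from the \emph{pre-fault} angle, and $\sigma_l=\varphi_{l+1}-\varphi_l$. With $\vartheta_l$ the pre-fault line angles, $|\sin\vartheta_l|\le\epsilon$, define
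\begin{equation}
F_l(\sigma)=\sin(\vartheta_l+\sigma)-\sin\vartheta_l\,,\qquad V_l(\sigma)=\int_0^\sigma F_l\,.
\end{equation}
The dynamics reads
\begin{equation}\label{eq:chain}
m_l(\ddot\varphi_l+\gamma\dot\varphi_l)=F_l(\sigma_l)-F_{l-1}(\sigma_{l-1})\,,\qquad F_{-1}=F_{N-1}:=-\epsilon\,,
\end{equation}
with zero initial data.

(a) Here $\epsilon\le1/4$. As long as $|\vartheta_l+\sigma_l|\le\pi/2$, concavity of the cosine gives $V_l\ge\frac13\sigma_l^2\cos\vartheta_l\ge0.32\,\sigma_l^2$. The energy inequality is
\begin{equation}
\sum_l\tfrac12m_l\dot\varphi_l^2+\sum_lV_l\le\epsilon(\varphi_0-\varphi_{N-1})\le\Big(W\sum_l\sigma_l^2\Big)^{1/2}.
\end{equation}
It gives $|\sigma_l|\le1.11$, hence $|\vartheta_l+\sigma_l|\le1.37<\pi/2$ at all times. A path has only one steady state with such angles, and LaSalle's principle gives convergence.

(b) We construct an undamped system with $1/m_l=0$ for all $l\ge n$, for some $n\le N-1$, in which some $|\sigma_l|$ exceeds $4$. This suffices. The inequality survives small changes of the $1/m_l$, damping is removed by rescaling as in Proposition~\ref{prop:reflection}, and $4-|\vartheta_l|>\pi$. Suppose, for a contradiction, that $|\sigma_l(t)|\le4$ for all $l$ and $t$. For $\epsilon_0$ small and $|\sigma|\le4$,
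\begin{equation}\label{eq:law}
V_l\ge\sigma^2/20\,,\qquad F_l^2\le2V_l\,,\qquad|F_l-\sigma|\le\sigma^2+\epsilon^4\,.
\end{equation}
The first bound follows by continuity from $\vartheta_l=0$, and the third from Taylor's formula. For the second, $(2V_l-F_l^2)'=2F_l(1-F_l')$ has the sign of $\sigma$ when $|\sigma|\le3$, while $2V_l>3>F_l^2$ when $3\le|\sigma|\le4$.

\emph{1) The inertia profile.} We use constants $\delta,\eta\in(0,1)$, $\Lambda\ge1/\delta$ and $K$, to be fixed in this order. The symbol $C$ denotes absolute constants, while $C_*$ may depend on $\delta,\eta,\Lambda$ but not on $K,\epsilon,N$. Set $W_0=E:=\eta^2K$, take $\epsilon_0\le\eta/16$, and define $X\ge1$ by $\epsilon(1+X)^4=\eta$. Let
\begin{equation}
a(x)=\frac1{\sqrt K}\times\begin{cases}\dfrac{(1+x)^2}{(1+X)^2(1+X-x)^2}\,,&0\le x\le X\,,\\[2mm] e^{\Lambda(x-X)}\,,&x\ge X\,,\end{cases}
\qquad y(x)=\int_0^xa^{-2}\,.
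\end{equation}
Here $y$ is the position along the path and $x$ the travel time of small waves. We use both as coordinates, with $\dd x=a^2\dd y$. The function $a$ increases, and $a(0)=\epsilon/\sqrt E$. On $[0,X]$, direct calculation gives
\begin{equation}\label{eq:profile}
|a'|\le4a\,,\qquad\int_0^X\frac{|a''|}a\dd x\le C\,,\qquad\int_0^Xa\dd x\le\frac1{\sqrt K}\,.
\end{equation}
Moreover $y(\infty)\le a(0)^{-2}/3+K/(2\Lambda)\le E/\epsilon^2\le N-1$.

Let $n=\lfloor y(X+4\delta)\rfloor$, define $x_l$ by $y(x_l)=l$, and put $\lambda=8\Lambda$. Choose
\begin{equation}\label{eq:masses}
m_0=a(0)^4\,,\qquad m_l=\Big[\frac2\lambda\sinh\frac{\lambda(x_l-x_{l-1})}2\Big]^2\quad(1\le l<n)\,.
\end{equation}
We have $x_l-x_{l-1}=\int_{l-1}^la^2\dd y\le C_*/K$. For $K$ large, therefore, $x_{n-1}\ge X+3\delta$, $\lambda(x_l-x_{l-1})\le1$, and
\begin{equation}\label{eq:lump}
|m_l-a^4|\le C_*a^6\qquad\text{on }l-1\le y\le l\,,\quad1\le l<n\,.
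\end{equation}

\emph{2) Finite speed of propagation.} Let $\mathcal E_l=\frac12m_l\dot\varphi_l^2+V_l(\sigma_l)$ for $l<n$. Then $\dot{\mathcal E}_l=F_l\dot\varphi_{l+1}-F_{l-1}\dot\varphi_l$. As $\varphi_n=0$ and $\epsilon^2n\le E$, we have $\sum_l\mathcal E_l=\epsilon\varphi_0\le(E\sum_l\sigma_l^2)^{1/2}$. By \eqref{eq:law}, $0\le\epsilon\varphi_0\le20E$.

The weights $w_l=e^{\lambda(x_l-t)}$ satisfy $w_l-w_{l-1}=\lambda\sqrt{m_lw_lw_{l-1}}$ by \eqref{eq:masses}. Together with $F_l^2\le2V_l$, this gives
\begin{equation}
(w_l-w_{l-1})|F_{l-1}\dot\varphi_l|\le\lambda\big(w_{l-1}V_{l-1}+\tfrac12w_lm_l\dot\varphi_l^2\big)\,.
\end{equation}
Summation by parts then shows that $\frac{\dd}{\dd t}\sum_lw_l\mathcal E_l\le\epsilon e^{-\lambda t}\dot\varphi_0$. Integrating by parts in time, $\sum_lw_l\mathcal E_l\le20E$. The linear interpolant $\varphi(t,y)$ of the $\varphi_l$ thus satisfies
\begin{equation}\label{eq:speed}
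\int_0^n\varphi_y^2\,\big(1+e^{\lambda(x-t)}\big)\dd y\le CE\,.
\end{equation}
Integrating $\varphi_y$ from the fixed end $y=n$, we deduce two pointwise bounds,
\begin{equation}\label{eq:pointwise}
|\varphi|\le\frac{C\sqrt{E\delta}}{a(x)}\quad\text{for }x\ge t-\delta\,,\qquad\qquad|\varphi|\le\frac2{\Lambda a(x)^2}\quad\text{for }x\ge X\,.
\end{equation}
The first uses the Cauchy--Schwarz inequality, \eqref{eq:speed}, the monotonicity of $a$, and $\int_{t-\delta}^\infty(1+e^{\lambda(x-t)})^{-1}\dd x\le2\delta$. The second uses $|\varphi_y|\le4$ and $y(\infty)-y(x)=1/(2\Lambda a^2)$.

\emph{3) A momentum balance.} Fix a smooth even function $G\ge0$ supported in $[-1,1]$ with $\int G=1$, and let $f(t)=G(t/\delta)$. Let $\chi$ decrease smoothly from $1$ at $X+2\delta$ to $0$ at $X+3\delta$, constant outside this interval, with $|\chi'|\le C/\delta$. For $t\ge0$ define $\zeta=f(t-x)+f(t+x)$ and
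\begin{equation}
z(t,x)=\begin{cases}\zeta(t,x)/a(x)\,,&x\le X\,,\\ \sqrt K\,f(t-X)\,\chi(x)\,,&x\ge X\,.\end{cases}
\end{equation}
This function is continuous. It is supported in $|t-\min(x,X)|\le\delta$, where the first bound in \eqref{eq:pointwise} applies. Multiply \eqref{eq:chain} by $z(t,x_l)$, sum over $l<n$ and integrate over $t\ge0$. Since $\epsilon\int_0^\infty z(t,0)\dd t=\delta\sqrt E$, we obtain
\begin{equation}\label{eq:balance}
\delta\sqrt E=\int_0^\infty\Big[\sum_{l<n}m_l\,z_{tt}(t,x_l)\,\varphi_l+\int_0^nz_y\,F(\varphi_y)\dd y\Big]\dd t\,,
\end{equation}
where $F=F_l$ on $l<y<l+1$. We show that the right-hand side is smaller than the left.

\emph{4) Passing to an integral.} We replace the sum by $\int a^4z_{tt}\varphi\dd y$. By \eqref{eq:lump}, the error on each cell is at most $C_*\int\big(a^6|z_{tt}\varphi|+a^4|(z_{tt}\varphi)_y|\big)\dd y$. We have $|z_{tt}|\le C_*/a$ and $|z_{tty}|\le C_*a$. Using \eqref{eq:pointwise}, $|\varphi_y|\le4$ and \eqref{eq:profile}, the total error is at most
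\begin{equation}
C_*\int_0^{X+4\delta}\big(a^2\sqrt E+a\big)\dd x\le C_*/\sqrt K\,.
\end{equation}
The term $l=0$ is at most $C_*a(0)^2\sqrt E\le C_*/\sqrt K$ as well.

\emph{5) The region $x\le X$.} Here $|z_y|=|a\zeta_x-a'\zeta|\le Ca/\delta$. The support of $z$ and \eqref{eq:profile} give $\int\sup_{x\le X}|z_y|\dd t\le C/(\delta\sqrt K)$. By \eqref{eq:law} and \eqref{eq:speed}, $\int_0^n|F(\varphi_y)-\varphi_y|\dd y\le CE$. Replacing $F(\varphi_y)$ by $\varphi_y$ therefore costs at most $CE/(\delta\sqrt K)=C\eta\sqrt E/\delta$. Because $\zeta_{tt}=\zeta_{xx}$, what remains is
\begin{equation}
\iint a^2(z_{tt}\varphi+z_x\varphi_x)\dd x\dd t=\iint a''\zeta\varphi\dd x\dd t+\int\big[(a\zeta_x-a'\zeta)\varphi\big]_{x=0}^{x=X}\dd t\,.
\end{equation}
We have $\zeta_x=0$ at $x=0$. By \eqref{eq:profile} and the first bound in \eqref{eq:pointwise}, the double integral on the right and the boundary term at $0$ are at most $C\delta^{3/2}\sqrt E$. By the second bound, the boundary term at $X$ is at most $C\sqrt K/\Lambda$.

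\emph{6) The region $x\ge X$.} The second bound in \eqref{eq:pointwise} gives $\iint a^2|z_{tt}\varphi|\dd x\dd t\le C\sqrt K/\Lambda$. The derivative $z_y$ is supported where $x-t\ge\delta$, and $\int z_y^2\dd y\le Ce^{6\Lambda\delta}/\delta$. On that support, \eqref{eq:speed} gives $\int\varphi_y^2\dd y\le CEe^{-8\Lambda\delta}$. Since $|F(\varphi_y)|\le|\varphi_y|$, the force term is at most $C\sqrt E\,e^{-\Lambda\delta}$.

Collecting these estimates in \eqref{eq:balance} and dividing by $\sqrt E=\eta\sqrt K$, we get
\begin{equation}
\delta\le C\Big(\delta^{3/2}+\frac\eta\delta+\frac1{\eta\Lambda}+e^{-\Lambda\delta}\Big)+\frac{C_*}K\,.
\end{equation}
This is false if we choose $\delta$ small, then $\eta$ small, then $\Lambda$ large and finally $K$ large.
\end{proof}

The hypotheses of (b) are met for every $\epsilon\le\epsilon_0$ and $N\ge1+W_0/\epsilon^2$, for instance with one producer and one consumer on adjacent nodes. In such a ring no static flow exceeds $2\epsilon$, before or after any single outage. The static $N-1$ test is thus passed with a margin as large as one wishes, and yet a single outage takes two neighboring machines through phase opposition.

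\section{Conclusion}\label{sec:conclusion}

The product of squared line load and resistance distance was introduced in~\cite{CJ} to rank very short faults. We found that, in the linearized lossless model, it also determines the largest swing that a permanent or temporary outage can cause when inertia is unknown. It does so exactly for lines between machines, within a factor $\sqrt2$ for lines with one passive end, and within a factor of order $\sqrt{\log g}$ otherwise. Any certificate that improves on the energy method by more than these factors must use information on the inertias. On lightly loaded rings, the same product locates the threshold for pole slips up to absolute constants.

These are worst-case statements over unrestricted inertias. The extremal distributions may be finely tuned and very heterogeneous, and they make the modes weakly damped. Our results do not say that typical grids come close to them. It remains open to find the worst case when each inertia is confined to an interval, to treat outages in which both the faulted and the monitored line have passive ends, and to extend Proposition~\ref{prop:ring} to meshed networks.

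\end{document}
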